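# Causal identifiability via recurrent Chain Event Graphs: a complete criterion under a persistent hidden confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a dynamic Chain Event Graph (CEG) in which each unit follows one finite, fully observed path. A hidden confounder, fixed for the life of the unit, governs the edge probabilities at a specified set of positions. Its distribution is arbitrary, subject to a rank condition which holds generically. For uncoloured graphs in which every position can lead back to the root, we give a necessary and sufficient topological condition for the effect of a manipulation on a first-passage event to be identifiable. The condition covers singular manipulations and, more generally, manipulations which delete edges and renormalise. It can be checked in polynomial time. A simpler sufficient condition, the Revolving Door theorem, comes with an identifying formula. If positions need not lead back to the root, deciding identifiability is coNP-hard.

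*Keywords:* causal identifiability, Doob transform, dynamic Chain Event Graph, hidden confounder, matroid intersection, singular manipulation

## 1. Introduction

The Chain Event Graph [20] represents a process by the paths that a unit can take through it. Back Door and Front Door theorems for CEGs were given in [21, 22], with later variants in [24]. These are sufficient conditions. Thwaites [21] asked for necessary and sufficient conditions, stated on the topology of the idle graph, to match those known for Bayesian Networks [12, 19].

In this paper we answer that question for a class of dynamic CEGs [3] with a hidden confounder. In a dynamic CEG a unit can pass through the same position many times, as a patient does in successive cycles of treatment. The complete algorithms for Bayesian Networks treat each passage as a separate mechanism, and so cannot use this repetition. Their context-specific extensions [4, 23] are not known to be complete.

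Repetition is known to help against hidden heterogeneity. If every unit is followed for ever through a recurrent Markov chain, its own transition probabilities can be recovered [5]. Kausik et al. [15] evaluate policies under a finite persistent confounder by clustering paths which are long compared with the mixing time. Short paths identify finite mixtures under rank conditions [1, 10, 14], and repeated spells identify certain duration models [11]. In our setting the confounder may take a continuum of values and every path ends, so a unit's probabilities cannot be recovered from its record. Indeed, even their distribution is usually not identified. Some causal effects nevertheless are, and we determine which.

Our main result, Theorem 3, is a complete polynomial-time criterion. It applies to uncoloured graphs whose positions can all lead back to the root, to first-passage events, and to populations satisfying a generic rank condition. To our knowledge no complete criterion has been published for this problem. It also shows that an effect which is identifiable under a binary confounder is identifiable under an arbitrary one.

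We use several classical ideas: the Doob transform [6], the fact that cycle products determine a matrix up to diagonal similarity [8], and the hypergraphic matroid [9, 16]. Computing the order of a generic determinant by matroid intersection is in the spirit of [17].

Section 2 sets up the model. Section 3 describes what the idle system reveals and gives the Revolving Door theorem. Section 4 gives the complete criterion and the hardness result, and Section 5 discusses what remains open. Proofs are in the appendix.

## 2. Definitions and notation

**Definition 1. (Recurrent CEG)** A *dynamic CEG* $C$ is a finite directed multigraph with a set $V$ of positions, a root $w_0\in V$, a set $L$ of leaves and a set $E$ of edges. Every vertex can be reached from $w_0$, and every position can reach a leaf. Each leaf has one incoming edge and no outgoing edge, so the usual sink $w_\infty$ is split into leaves. We call $C$ *recurrent* if every position can reach $w_0$.

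Recurrence is a property of the graph. Every unit still reaches a leaf with probability one. All our graphs are uncoloured, that is, each position is its own stage.

An edge $e$ runs from $e^-$ to $e^+$. The *floret* $E(w)$ is the set of edges leaving $w$. Let $\Theta$ be the set of positive vectors $\theta=(\theta_e)$ which sum to one on each floret. For a path $\alpha$, let $\theta(\alpha)$ be the product of its edge probabilities, with repeated edges counted each time.

Each position is declared to be *confounded* or *unconfounded*.

**Definition 2. (Population)** A *population* is a probability measure $\mu$ on $\Theta$ under which $\theta_e$ is almost surely constant for every edge leaving an unconfounded position. It has *$r$ classes* if it is supported on $r$ points.

Each unit draws $\theta$ from $\mu$ once and then follows the graph with these probabilities. The hidden confounder is $\theta$ itself. We observe the unit's whole path, so the idle system supplies
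$$\pi(\alpha)=\int\theta(\alpha)\,d\mu(\theta)$$
for every path $\alpha$ which starts at $w_0$.

### 2.1. Manipulated CEGs

**Definition 3. (Manipulation)** A *manipulation* is a set $\hat E\subseteq E$ of *retained* edges along which every position can reach a leaf. The other edges are *deleted*. Write $\hat E(w)=\hat E\cap E(w)$. A unit with parameter $\theta$ now takes $e\in\hat E(w)$ with probability
$$\hat\theta_e=\theta_e\Big/\sum_{e'\in\hat E(w)}\theta_{e'}.$$
The manipulation is *singular* if each $\hat E(w)$ is either $E(w)$ or a single edge.

In the language of [21], this is a manipulation to the intrinsic event $\Lambda_x$ of paths using only retained edges. For a set $\Lambda$ of root-to-leaf paths, the *effect* on $\Lambda$ is
$$\pi(\Lambda\,\|\,\Lambda_x)=\int\sum_{\lambda\in\Lambda\cap\Lambda_x}\hat\theta(\lambda)\,d\mu(\theta).$$

Given disjoint edge sets $E_y$ and $E_{\bar y}$, the *first-passage event* $\Lambda_y$ consists of the paths which use an edge of $E_y$ without first using an edge of $E_{\bar y}$. Examples are "the patient is eventually cured" and "the first test is positive".

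### 2.2. Blocks

We partition the edges into *ties*. The floret of a confounded position is one tie. Each edge leaving an unconfounded position is a tie by itself. For $\theta\in\mathbb C^E$, let $H_\theta$ be the space of functions $h$ on the vertices such that
$$\sum_{e\in t}\theta_e\,\big(h(e^+)-h(e^-)\big)=0\quad\text{for every tie }t.\tag{2.1}$$
Constant functions always lie in $H_\theta$. Rescaling the weights in a floret does not change $H_\theta$.

A tie *crosses* a partition $P$ of the vertices if it meets more than one part. The *score* $s(P)$ is the number of parts minus the number of crossing ties. Let $d$ be the largest score.

The next lemma is essentially known [9, 16]. It holds for any multigraph whose edges are partitioned into ties, each tie having a common tail.

**Lemma 1.** *(i) We have $\dim H_\theta\ge d$ for all $\theta$, and $Z=\{\theta:\dim H_\theta>d\}$ is a proper algebraic subset of $\mathbb C^E$.*

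*(ii) There is a partition $\mathcal K$ of score $d$ which is refined by every partition of score $d$. For $\theta\notin Z$, every $h\in H_\theta$ is constant on the parts of $\mathcal K$. For some $\theta\notin Z$, some $h\in H_\theta$ takes different values on different parts.*

*(iii) The partition $\mathcal K$ can be found in polynomial time.*

We call the parts of $\mathcal K$ *blocks*, and write $h_K$ for the value of $h$ on block $K$. Merging blocks must lower the score, so
$$\text{a union of } j\ge2 \text{ blocks contains at most } j-2 \text{ ties which cross }\mathcal K.\tag{2.2}$$
In particular, a crossing tie meets at least three blocks and is therefore a confounded floret. Every other floret lies inside one block.

**Definition 4. (Identifiability)** A parameter $\theta\in\Theta$ is *regular* if $\theta\notin Z$, and a population is *regular* if $\mu(Z)=0$. A quantity $\int F\,d\mu$ is *identifiable* if it takes the same value for any two regular populations with the same $\pi$.

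Regularity holds whenever the confounded probabilities have a joint density. It is automatic when every position is confounded, since (2.1) then has rank $|V|$ throughout $\Theta$.

## 3. The Revolving Door theorem

### 3.1. What the idle system reveals

For $\theta\in\Theta$, let $H^+_\theta$ be the convex set of positive $h\in H_\theta$ with $h(w_0)=1$. For such $h$, the Doob transform
$$\theta^h_e=\theta_e\,h(e^+)/h(e^-)$$
lies in $\Theta$ and agrees with $\theta$ at unconfounded positions. A path $\alpha$ from $w_0$ to $x$ satisfies
$$\theta^h(\alpha)=\theta(\alpha)\,h(x).\tag{3.1}$$

Suppose that $C$ is recurrent. Fix a shortest path $\alpha_x$ from $w_0$ to each vertex $x$, and a shortest path $\alpha'_w$ from each position $w$ to $w_0$. Let $c(\theta)$ list the probabilities of the loops $\alpha_w\alpha'_w$ for $w\in V$, and $\alpha_{e^-}\,e\,\alpha'_{e^+}$ for $e^+\in V$. For each vertex $x$, define a measure $\nu_x$ by
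$$\int\phi\,d\nu_x=\int\phi(c(\theta))\,\theta(\alpha_x)\,d\mu(\theta).$$

**Lemma 2.** *Let $C$ be recurrent.*

*(i) The idle system determines the unconfounded probabilities and every $\nu_x$.*

*(ii) Suppose that $\theta,\theta'\in\Theta$ agree at unconfounded positions. Then $c(\theta')=c(\theta)$ if and only if $\theta'=\theta^h$ for some $h\in H^+_\theta$. In that case $\theta'$ is regular if $\theta$ is.*

**Theorem 1.** *Let $C$ be recurrent and let $F$ be bounded and measurable. Then $\int F\,d\mu$ is identifiable if and only if $h\mapsto F(\theta^h)$ is affine on $H^+_\theta$ for every regular $\theta$.*

Units which return to the root many times do most of the work here. They also show why the result is not vacuous for studies of finite length.

**Corollary 1.** *Let $C$ be recurrent, let $F$ be bounded and continuous, and suppose that $\int F\,d\mu$ is identifiable.*

*(i) Among regular populations with at most $r$ classes, it is determined by the law of the first $4r|V|$ steps.*

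*(ii) For every compact set $\Theta_0$ of regular parameters and every $\varepsilon>0$, there is a $T$ such that the law of the first $T$ steps determines it to within $\varepsilon$ among populations supported on $\Theta_0$.*

### 3.2. Manipulations within blocks

**Theorem 2. (Revolving Door theorem)** *Let $C$ be recurrent. Suppose that, at each position which loses an edge, every retained edge stays within the block of that position. Then the effect on every event $\Lambda$ is identifiable. For a regular population,*
$$\pi(\Lambda\,\|\,\Lambda_x)=\sum_{\ell\in L}\int g_\ell\,d\nu_\ell .$$
*Here $g_\ell$ is a unit's manipulated probability of following a path in $\Lambda$ which ends at $\ell$, divided by $\theta(\alpha_\ell)$. It depends on a regular $\theta$ only through $c(\theta)$ and the unconfounded probabilities.*

**Example 1. Using the Revolving Door theorem**

In each cycle of a trial, a patient is randomised at the unconfounded position $w_0$, moving to $z_i$ with probability $\rho_i$ ($i=0,1$). At $z_1$ the patient is encouraged to take a drug, and at $z_0$ is not. From $z_i$ the patient moves to $t_x$ with probability $a_{ix}$, where $x=1$ means that the drug is taken. At $t_x$ the patient is cured with probability $p_x$, returns to $w_0$ with probability $s_x$, and otherwise dies. The positions $z_i$ and $t_x$ are all confounded.

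The five positions form one block, and each of the four leaves is a block. A patient is regular exactly when $a_{01}\neq a_{11}$. Encouragement must therefore have some effect on each patient, but it may act in either direction.

The manipulation "always take the drug" retains only $z_i\to t_1$ at each $z_i$, so Theorem 2 applies. To see the formula, consider the loop probabilities $c_{ix}=\rho_ia_{ix}s_x$. The equations
$$c_{i0}/s_0+c_{i1}/s_1=\rho_i\qquad(i=0,1)$$
determine $s_1$ as a rational function $s_1(c)$. A patient's manipulated probability of cure is $p_1/(1-s_1)$. The path "encouraged, treated, cured" has probability $c_{11}p_1/s_1$. If $\nu$ is the measure belonging to this path, then
$$\pi(\text{cure}\,\|\,\text{always treat})=\int\frac{s_1(c)}{c_{11}\,(1-s_1(c))}\,d\nu(c).$$

The outcome occurs once per patient, and neither monotonicity nor homogeneity of effects is assumed. With a single cycle, an instrument gives only bounds [2] or, under monotonicity, an effect for compliers [13]. Repeated instruments are used in a different model, with latent compliance types, in [18].

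## 4. A necessary and sufficient condition

Fix a manipulation and a first-passage event $\Lambda_y$. Introduce two new vertices $y$ and $\bar y$, and put

- $\tau(e)=y$ if $e\in E_y$;
- $\tau(e)=\bar y$ if $e\in E_{\bar y}$, or if $e$ enters a leaf and $e\notin E_y$;
- $\tau(e)=e^+$ otherwise.

Let $D$ be the graph on $V\cup\{y,\bar y\}$ in which each retained edge $e$ runs from $e^-$ to $\tau(e)$.

**Definition 5. (Decisive position)** A position $w$ is *decisive* if, in $D$, it can be reached from $w_0$ and has paths to $y$ and to $\bar y$ which share only $w$.

Let $n$ be the number of decisive positions. At every other position, choose the first edge of a shortest path in $D$ to $\{y,\bar y\}$, and call it a *fixed link*.

A decisive position $w$ has the following *ends*.

- Each retained edge $e\in\hat E(w)$ is an end. It is *attached* at $\tau(e)$, and it *lies in* the block of $e^+$.
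- There is one further end, the *centre*, attached at $w$. It lies in block $K$ if $K$ contains $w$ and the heads of all deleted edges of $E(w)$. Otherwise it lies in no block.

Blocks always refer to the idle graph $C$. For a singular manipulation, no decisive position loses an edge, so each centre lies in the block of its own position.

**Definition 6. (Selection)** A *selection* chooses two distinct ends at each decisive position and joins their attachment vertices by a link. It *separates* $a$ from $b$ if these links and the fixed links, taken as undirected, form a spanning forest of $V\cup\{y,\bar y\}$ with two trees, one containing $a$ and the other $b$. Its *$K$-cost* is the number of chosen pairs with at least one end lying in $K$. We write $\kappa_K(a,b)$ for the least $K$-cost of a selection separating $a$ from $b$, or $\infty$ if there is none.

**Theorem 3. (Complete criterion)** *Let $C$ be recurrent, and let $K_0$ be the block containing $w_0$. The effect $\pi(\Lambda_y\,\|\,\Lambda_x)$ is identifiable if and only if*

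*(A) $\displaystyle\sum_{K\in\mathcal K}\kappa_K(y,\bar y)=n$, and*

*(B) $\kappa_K(w_0,\bar y)\ge\kappa_K(y,\bar y)$ for all $K\ne K_0$, and $\kappa_{K_0}(w_0,\bar y)\ge\kappa_{K_0}(y,\bar y)-1$.*

*If either condition fails, then for Lebesgue-almost every $\theta\in\Theta$ the one-class population at $\theta$ has the same $\pi$ as a regular two-class population with a different effect. The conditions can be checked in polynomial time.*

The idea of the proof is as follows. A unit's manipulated probability of $\Lambda_y$ is a ratio of two determinants. Under a Doob transform each becomes a polynomial in $h$, and $\kappa_K$ counts how often $h_K$ divides it. Condition (A) says that the denominator has no other factors. Condition (B) says that these factors cancel, except perhaps for one copy of $h(w_0)$.

### 4.1. Checking the conditions

Contract the fixed links and identify $a$ with $b$. A separating selection is then a spanning tree containing one pair of ends from each decisive position. So $\kappa_K(a,b)$ is the least weight of a common base of a graphic matroid and a partition matroid, and can be found in polynomial time [7]. With Lemma 1(iii), this proves the last claim of Theorem 3.

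**Example 2. An effect which is not identifiable**

Remove the randomisation from Example 1, so that a confounded root leads directly to $t_0$ or $t_1$. Every vertex is now its own block. For "always treat" and the event "cure", the only decisive position is $t_1$. A separating selection pairs its centre or its return edge with its cure edge or its death edge. These four ends lie in different blocks, so any one block can be avoided. Hence every $\kappa_K(y,\bar y)$ is zero and (A) fails.

For explicit populations, first let every patient be treated with probability $1/2$, with (return, cure, death) probabilities $(\frac12,\frac14,\frac14)$ in both arms. The effect is $1/2$.

Now take two equally common classes. The first is treated with probability $9/16$, and has probabilities $(\frac49,\frac13,\frac29)$ when treated and $(\frac47,\frac17,\frac27)$ when not. The second is its mirror image, with the arms exchanged. Every path has the same probability as before, but the effect is $7/15$.

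**Example 3. Beyond the Revolving Door theorem**

At $w_0$ a patient drops out or attends a clinic $t$. Two parallel edges, for a positive and a negative test, lead from $t$ to $r$. At $r$ the patient is discharged or returns to $w_0$. All positions are confounded. The blocks are $K=\{t,r\}$, $\{w_0\}$ and the two leaves. Preventing drop-out forces an edge between different blocks, so Theorem 2 does not apply.

For the event "the first test is positive", only $t$ is decisive, and all its ends lie in $K$. Both $\kappa_K$ values are $1$ and all other costs are zero. The effect is identifiable, although it includes patients who are never tested in the idle system.

For the event "some test is positive", both $t$ and $r$ are decisive, but the sum in (A) is still $1$. This effect is not identifiable.

### 4.2. Graphs which are not recurrent

Unless P = NP, no polynomial-time criterion covers all dynamic CEGs.

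**Theorem 4.** *For uncoloured dynamic CEGs which need not be recurrent, deciding whether the effect of a singular manipulation on a first-passage event is identifiable is coNP-hard.*

## 5. Discussion

The Back Door and Front Door theorems deal with a hidden cause by conditioning on observed events. On a recurrent graph the loops play a similar part. They reveal the distribution of units up to a Doob transform, and the blocks record where such a transform has no room to act. For the class considered here, Theorem 3 gives the necessary and sufficient topological conditions sought in [21], and it includes some of the non-singular manipulations also raised there.

The assumptions are substantive. The confounder must not change during a unit's life, and whole paths must be observed. Identification passes through a moment problem, so estimation may be ill-conditioned, and we have not established rates. We also leave open the case of confounded positions which share a stage, and that of several independent confounders acting on different positions.

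## Appendix A.

**Proof of Lemma 1.** A function which is constant on the parts of $P$ satisfies (2.1) automatically for non-crossing ties. Such functions therefore form a subspace of $H_\theta$ of dimension at least $s(P)$. Hence $\dim H_\theta\ge d$.

Let $X_P$ be the set of pairs $(\theta,h)$ with $h\in H_\theta$ and with level sets of $h$ exactly the parts of $P$. For such an $h$, each crossing tie imposes one non-trivial linear equation on its own coordinates of $\theta$. So $\dim X_P=|E|+s(P)$. The union of the $X_P$ thus has dimension $|E|+d$, and the generic $H_\theta$ has dimension $d$. Since $Z$ is defined by the vanishing of minors, (i) follows.

For $\theta\notin Z$, the first paragraph shows that every $h\in H_\theta$ is constant on the parts of every partition of score $d$. The pairs with $\theta\notin Z$ form a set of dimension $|E|+d$, so one of them lies in some $X_{\mathcal K}$ with $s(\mathcal K)=d$. Every partition of score $d$ then refines $\mathcal K$. This proves (ii).

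Expand a minor of (2.1) by choosing one edge from each of its rows. Different choices give different monomials, so nothing cancels. The generic rank is therefore the largest size of a forest with at most one edge from each tie, and matroid intersection [7] computes it. By (ii), two vertices share a block exactly when adding a single-edge tie between them leaves $d$ unchanged. This proves (iii). □

We write $(\theta\circ h)_e=\theta_eh(e^+)$. If $h\in H_\theta$ is nowhere zero, then (2.1) gives, for any function $g$ and any tie $t$ at $w$,
$$\sum_{e\in t}\theta_eh(e^+)\big(g(e^+)-g(w)\big)=\sum_{e\in t}\theta_e\big((hg)(e^+)-(hg)(w)\big).$$
Hence
$$H_{\theta\circ h}=\{g:hg\in H_\theta\}.\tag{A.1}$$
In particular, $\theta\circ h\in Z$ if and only if $\theta\in Z$.

**Proof of Lemma 2.** If $e$ leaves an unconfounded position $w$, then $\theta_e=\pi(\alpha_we)/\pi(\alpha_w)$. Each mixed moment of $\nu_x$ is $\pi$ of a concatenation of loops followed by $\alpha_x$. A finite measure on a cube is determined by its moments, which proves (i).

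By (3.1), $c(\theta^h)=c(\theta)$. Conversely, suppose that $c(\theta')=c(\theta)$, and put $h(x)=\theta'(\alpha_x)/\theta(\alpha_x)$. The loops $\alpha_w\alpha'_w$ give $\theta'(\alpha'_w)/\theta(\alpha'_w)=1/h(w)$. The other loops then give $\theta'_e=\theta_eh(e^+)/h(e^-)$ whenever $e^+\in V$. For edges into leaves, this holds by the definition of $h$.

Since $\theta'$ sums to one on each floret, (2.1) holds at confounded positions. It holds at unconfounded ones because $\theta'_e=\theta_e$ there. So $h\in H_\theta^+$. Regularity is preserved by (A.1). □

**Proof of Theorem 1.** Suppose that the map is not affine for some regular $\theta$. Then there are $h_1,h_2\in H^+_\theta$ and $h=ph_1+(1-p)h_2$, with $0<p<1$, such that
$$F(\theta^h)\ne pF(\theta^{h_1})+(1-p)F(\theta^{h_2}).$$
By (3.1), the one-class population at $\theta^h$ has the same $\pi$ as the corresponding mixture of $\theta^{h_1}$ and $\theta^{h_2}$. Both are regular, so $\int F\,d\mu$ is not identifiable.

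Conversely, suppose that the map is always affine, and take two regular populations with the same $\pi$. By Lemma 2(i) they share the unconfounded probabilities and the law $\nu_{w_0}$ of $c$. They also share, almost everywhere, the conditional means $E[\theta(\alpha_x)\mid c]=d\nu_x/d\nu_{w_0}$.

For almost every value of $c$, both conditional laws are concentrated on the same set $\{\theta^h:h\in H^+_\theta\}$, with $\theta$ regular, by Lemma 2(ii). By (3.1), on this set $F$ is an affine function of the probabilities of the paths $\alpha_x$. So $E[F\mid c]$ is the same for both populations. Integrating over $c$ completes the proof. □

**Proof of Corollary 1.** (i) Two measures with at most $r$ atoms each are equal if their moments agree up to degree $2r-1$. Indeed, a product of at most $2r-1$ affine functions isolates any atom of their difference. These moments of $\nu_x$ come from paths of length at most $(2r-1)(2|V|-1)+|V|\le4r|V|$, and the proof of Theorem 1 then applies.

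(ii) Otherwise there are pairs of populations on $\Theta_0$ which agree for arbitrarily many steps, and whose values differ by more than $\varepsilon$. Weak limits along a subsequence are regular populations with the same $\pi$ and different values, a contradiction. □

**Proof of Theorem 2.** Let $\theta$ be regular and $h\in H_\theta^+$. At a position $w$ which loses an edge, Lemma 1 gives $h(e^+)=h(w)$ for all retained $e$. So at every position, replacing $\theta$ by $\theta^h$ multiplies $\hat\theta_e$ by $h(e^+)/h(e^-)$. The manipulated probability of a path to $\ell$ is therefore multiplied by $h(\ell)$, as is $\theta(\alpha_\ell)$.

By Lemma 2(ii), $g_\ell$ is a function of $c$ once the unconfounded probabilities are fixed. This function is Borel, because $g_\ell$ and $c$ are continuous on a $\sigma$-compact set. The formula follows from the definition of $\nu_\ell$, and identifiability from Lemma 2(i). □

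### Proof of Theorem 3

Let $f(\theta)$ be a unit's manipulated probability of $\Lambda_y$. This is the probability of absorption at $y$ in $D$, starting from $w_0$. It is unchanged by rescaling a floret, so we allow unnormalised weights.

*Step 1: $f$ is a ratio of coprime determinants.*

Let $v_x$ be the probability of absorption at $y$ from $x$. We claim that $f$ depends on the floret of $w$ if and only if $w$ is decisive.

There is no dependence if $w$ cannot be reached in $D$. If $w$ can be reached but is not decisive, Menger's theorem gives a vertex $x\neq w$ on every path from $w$ to $\{y,\bar y\}$. Then $w$ and all its children have value $v_x$. So $v$ still solves the absorption equations when the floret of $w$ is changed.

If $w$ is decisive, let $e$ and $e'$ be the first edges of its two paths. Make the remaining edges of these paths nearly certain, so that $v_{\tau(e)}>v_{\tau(e')}$. Moving probability from $e'$ to $e$ then changes $f$ at rate $v_{\tau(e)}-v_{\tau(e')}$ times the expected number of visits to $w$, which is positive. This proves the claim.

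We may therefore let each non-decisive position follow its fixed link with certainty. The resulting chain is still absorbed, and by continuity $f$ is unchanged. If $n=0$, then $f$ is constant and (A) and (B) hold trivially. Assume from now on that $n\ge1$.

Let $M(\theta)$ have one row for each position and one column for each vertex of $D$, and let $\delta_x$ be the unit row vector at $x$. The row of a decisive $w$ is
$$\sum_{e\in\hat E(w)}\theta_e\,(\delta_{\tau(e)}-\delta_w).$$
The row of any other $w$ is $\delta_{\tau(e)}-\delta_w$, where $e$ is its fixed link. Let $T_{ab}$ be the determinant of $M$ with columns $a$ and $b$ removed. Since $Mv=0$, Cramer's rule gives
$$f=\pm N/\Delta,\qquad N=T_{w_0\bar y},\qquad\Delta=T_{y\bar y}.$$

Both polynomials are non-zero, and both are homogeneous of degree one in each decisive floret. A non-constant common factor would have degree one in some decisive floret. Then $f$ would not depend on that floret, contrary to the claim. So $N$ and $\Delta$ are coprime.

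*Step 2: identifiability is a divisibility condition.*

Choose a basis $h^1,\dots,h^d$ of the solutions of (2.1) over the field $\mathbb F=\mathbb R(\theta)$. Write $h=\sum\xi_ih^i$, and let $A=\mathbb F[\xi_1,\dots,\xi_d]$.

Over the complement of $Z$, the spaces $H_\theta$ form a vector bundle. An identity which holds on $H_\theta$ for generic $\theta$ therefore extends by continuity to all $\theta\notin Z$. Each $h_K$ is a linear form in $A$ taking the value $1$ at $h\equiv1$. By Lemma 1(ii) these forms are distinct, and hence pairwise non-proportional.

Write $\tilde T=T(\theta\circ h)\in A$. Both $\tilde N$ and $\tilde\Delta$ are non-zero and homogeneous of degree $n$ in $\xi$, and $f(\theta^h)=\pm\tilde N/\tilde\Delta$. By Theorem 1, the effect is identifiable exactly when $h_{K_0}\tilde N/\tilde\Delta$ is linear on the positive cone of $H_\theta$ for every regular $\theta$. This is equivalent to
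$$\tilde\Delta\ \text{ divides }\ h_{K_0}\tilde N\ \text{ in }A.\tag{A.2}$$
Indeed, linearity makes the second derivatives in $\xi$ vanish on an open set of real $(\theta,\xi)$, and hence identically. Conversely, (A.2) gives linearity for generic $\theta$, and so for all regular $\theta$.

Suppose that (A.2) fails. Then for almost every $\theta$, the function $\phi(h)=f(\theta^h)$ is not affine on $H_\theta^+$. If every two-point distribution on $H^+_\theta$ with mean $h\equiv1$ gave $\phi$ the mean $\phi(1)$, then $\phi$ would be affine on each line through $1$. Being differentiable at $1$, it would be affine. So some such distribution gives a different mean, and by (3.1) it supplies the two-class population of the theorem.

It remains to show that (A.2) is equivalent to (A) and (B).

*Step 3: $h_K$ divides $\tilde T_{ab}$ at least $\kappa_K(a,b)$ times.*

Fix $K$, and let $T_{ab}$ be $N$ or $\Delta$. In $M(\theta\circ h)$, the row of a decisive $w$ is $\sum_i\gamma_i\delta_{[i]}$. Here $i$ runs over the ends, $[i]$ is the attachment vertex of $i$, and
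$$\gamma_e=\theta_eh(e^+),\qquad\gamma_{\rm centre}=-\sum_{e\in\hat E(w)}\theta_eh(e^+).$$
The $\gamma_i$ sum to zero.

If $i$ lies in $K$, then $\gamma_i=h_Kb_i$, where $b_e=\theta_e$ and $b_{\rm centre}=-\sum_{e\in\hat E(w)}\theta_e$. For the centre, this follows from (2.1), because $w$ and the heads of its deleted edges are in $K$. For ends not lying in $K$, put $b_i=\gamma_i$.

Choose a *reference* end $o$ at $w$. It is the centre, unless the centre lies in $K$ and some retained edge does not, in which case it is such an edge. Thus $o$ lies in $K$ only if every end at $w$ does. The row of $w$ equals $\sum_{i\ne o}\gamma_i(\delta_{[i]}-\delta_{[o]})$.

The incidence matrix of $|V|$ links, with columns $a$ and $b$ removed, has determinant $\pm1$ if the links form a two-tree forest separating $a$ from $b$. Otherwise its determinant is $0$. By multilinearity,
$$\tilde T_{ab}=\sum\pm\prod_w\gamma_{i_w},$$
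where the sum is over separating selections whose pairs all have the form $\{o,i_w\}$. The number of $i_w$ lying in $K$ is the $K$-cost of the selection.

Some selection of least cost has this form. To see this, write
$$\delta_{[i]}-\delta_{[j]}=(\delta_{[i]}-\delta_{[o]})-(\delta_{[j]}-\delta_{[o]}).$$
A pair $\{i,j\}$ can therefore be replaced by one of $\{o,i\}$ and $\{o,j\}$ while keeping the determinant non-zero, and this does not raise the cost. Hence
$$\tilde T_{ab}=h_K^{\kappa_K(a,b)}\big(T_0(b)+h_KR\big),\qquad R\in A.$$
Here $T_0$ is a non-empty signed sum of distinct monomials in the non-reference $b_i$.

*Step 4: the multiplicity is exactly $\kappa_K(a,b)$.*

If $K$ is the only block, then $T_0(b)$ is a non-zero element of $\mathbb F$ and we are done. Otherwise, suppose that $h_K$ divides $T_0(b)$. Then $T_0(b)$ vanishes whenever $\theta\notin Z$, $h\in H_\theta$ and $h_K=0$, since these pairs form a sub-bundle over the complement of $Z$. We construct such a pair at which $T_0(b)\ne0$.

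Let there be $k$ blocks and $m$ crossing florets, so that $d=k-m$. Give each edge $e$ a number $\beta_e$, located at $e^+$. Give each crossing floret $E(w)$ a further number $\beta_w$, located at $w$. Choose all these numbers generically, subject to one constraint per crossing floret: its numbers located outside $K$ sum to zero.

We seek a nowhere-zero function $g$, constant on blocks and with $g_K=1$, such that
$$\beta_wg(w)+\sum_{e\in E(w)}\beta_eg(e^+)=0\quad\text{for every crossing floret.}\tag{A.3}$$

The coefficients of the $k-1$ unknown values of $g$ in one such equation form a generic zero-sum vector on the blocks, other than $K$, which the floret meets. So the homogeneous part of (A.3) is a generic system of type (2.1), with $m$ ties on $k-1$ vertices.

Consider any partition of these $k-1$ vertices. By (2.2), applied with $K$ adjoined, a part of size $j$ contains at most $j-1$ of the ties. The score of the partition is therefore at most $k-1-m$. By Lemma 1(i), the $m$ equations are independent, so (A.3) has a solution. Adding a constant to $g$ outside $K$ preserves (A.3), so we can make $g$ nowhere zero.

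Put $\theta_e=\beta_eg(e^+)$. Let $h=1/g$ outside $K$, and $h=0$ on $K$. By (A.3), for any function $h'$ the left side of (2.1) at a crossing floret is
$$\beta_wg(w)h'(w)+\sum_{e\in E(w)}\beta_eg(e^+)h'(e^+).\tag{A.4}$$
For $h'=h$, this is the sum of the numbers located outside $K$, which is zero. Since $h$ is constant on blocks, $h\in H_\theta$.

We check that $\theta\notin Z$. The whole system (2.1) has generic rank $|V|+|L|-k+m$. So the non-crossing ties alone have generic rank at least $|V|+|L|-k$, and they force constancy on blocks. Our weights on these ties are generic up to a non-zero factor per floret, so they too force constancy on blocks. On functions constant on blocks, the $m$ forms (A.4) are independent, because those in (A.3) are. Thus $\dim H_\theta=k-m=d$.

At this pair $(\theta,h)$ we have $b_e=\beta_e$ for every retained edge. A centre which is not the reference end lies in $K$ and belongs to a crossing floret. For such a centre, (A.3) gives
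$$b_{\rm centre}=\beta_w+\sum_{e\in E(w)\setminus\hat E}\beta_e.$$

At each decisive crossing floret, the constraint on $\beta$ involves a number which occurs in no non-reference $b_i$. If the centre lies in $K$, this is the number of the reference edge. Otherwise it is $\beta_w$ or the number of a deleted edge, whichever is located outside $K$. The non-reference $b_i$ are therefore unconstrained, and a generic choice gives $T_0(b)\ne0$. This is the required contradiction.

*Step 5: conclusion.*

By Steps 3 and 4, condition (A) says that $\tilde\Delta$ is a product of the forms $h_K$, up to a factor in $\mathbb F$. Condition (B) says that each $h_K$ divides $h_{K_0}\tilde N$ at least as often as it divides $\tilde\Delta$. So (A) and (B) together imply (A.2), and (A.2) implies (B).

Finally, suppose that (A.2) holds and (A) fails. Then $\tilde\Delta$ has a non-constant factor which is divisible by no $h_K$. This remains true on substituting any $\theta$ from a suitable non-empty Zariski-open set $U\subseteq\mathbb C^E\setminus Z$. Hence
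$$Y=\{(\theta,h):\theta\in U,\ h\in H_\theta\text{ nowhere zero},\ \Delta(\theta\circ h)=0\}$$
has dimension $|E|+d-1$. After shrinking $U$, (A.2) gives $N(\theta\circ h)=0$ on $Y$.

The map $(\theta,h)\mapsto(\theta\circ h,1/h)$ is its own inverse. By (A.1), it sends $Y$ injectively into
$$Y'=\{(\theta',h'):\theta'\notin Z,\ N(\theta')=\Delta(\theta')=0,\ h'\in H_{\theta'}\}.$$
But $N$ and $\Delta$ are coprime, so $\dim Y'\le|E|-2+d$. This contradiction shows that (A.2) implies (A). □

### Proof of Theorem 4

We reduce from deciding whether a formula in disjunctive normal form is a tautology. Let the formula have variables $1,\dots,q$, with $q\ge2$, and non-contradictory terms $1,\dots,p$. Say that term $j$ *allows* a literal if it does not contain its negation.

*The graph.* There are unconfounded positions $a_{i,j}$ for $1\le i\le q+1$ and $0\le j\le p$. We call $j$ the *lane*. The root is unconfounded and has an edge to each $a_{1,j}$. Each $a_{q+1,j}$ has a single edge, to a leaf. For each literal $l$ of variable $i$ there is a separate gadget, consisting of the following positions.

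- A confounded position $u$, entered from $a_{i,0}$. It has two edges, *heads* and *tails*, to $u'$. We write $g_l$ for the probability of heads.
- For each term $j$ allowing $l$, an unconfounded position $r_j$, entered from $a_{i,j}$. It has edges to $a_{i+1,j}$ and to $s_j$.
- For each such $j$, a confounded position $s_j$, with edges to $u$ and to a leaf.
- A confounded position $u'$, with edges to every $r_j$, to $a_{i+1,0}$ and to a leaf.

The equations (2.1) at $s_j$ and $u'$ each contain a leaf occurring in no other equation. All remaining equations are plain equalities. So the rank is constant on $\Theta$, and every population is regular.

The manipulation forces the root and every $u'$ into lane $0$. Let $E_y$ consist of the edge leaving $a_{q+1,0}$, and let $E_{\bar y}$ consist of all tails edges. Then
$$f=\sum_{\text{assignments}}\ \prod_{l\text{ true}}\rho_l\,g_l,$$
where $\rho_l$ is the unconfounded probability of entering gadget $l$ from lane $0$.

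*A tautology gives identifiability.* The unconfounded probabilities are identified as in Lemma 2. Given an assignment, choose a term $j$ which it satisfies. Lane $j$ can visit the gadgets of all its true literals. Consider paths which stay in lane $j$ and make prescribed numbers of heads loops and tails loops $r_j\to s_j\to u\to u'\to r_j$ in these gadgets. Up to known constants, their probabilities are the mixed moments of the $2q$ loop probabilities. So the joint law of these loop probabilities is identified. Each $g_l$ is the probability of the heads loop divided by the sum for the two loops. Every summand of $f$ therefore has an identified mean.

*A falsifying assignment gives non-identifiability.* Fix such an assignment, and start from uniform edge probabilities. Within one gadget, apply a Doob transform with

- value $t_0$ at $u$ and $u'$;
- value $t_j$ at $r_j$, at $s_j$ and on the exit to lane $j$, for $j\ge1$;
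- value $t_*$ on the exit to lane $0$.

Equation (2.1) determines the values at the gadget's leaves, and these are positive when all the $t$'s are near $1$. The transform leaves $g_l$ and all unconfounded probabilities unchanged.

The probability of any passage through the gadget from lane $j$ to lane $j'$ is multiplied by $t_{j'}/t_j$ if $j'\ge1$, and by $t_*/t_j$ if $j'=0$. Except when $j=j'\ge1$, these factors are distinct non-constant Laurent monomials, so together with $1$ they are linearly independent. Hence there is a finitely supported signed measure $\eta$ on the $t$'s, of total mass one, which integrates each of them to zero.

Give the gadget of each false literal the signed measure $\eta$. Give the gadget of each true literal the measure $\eta\otimes(\delta_{2/3}-\delta_{1/3})$, where the second factor acts on $g_l$. This measure has total mass zero. Let $\sigma$ be the product over all gadgets.

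Path probabilities factorise over gadgets, so a path which misses a true gadget integrates to zero under $\sigma$. A path which visits every true gadget cannot remain in one lane $j\ge1$, since term $j$ would then be satisfied. Because $q\ge2$, it must make a passage which changes lane or uses lane $0$. So it too integrates to zero.

On the other hand, only the chosen assignment contributes to the integral of $f$, and
$$\int f\,d\sigma=\prod_{l\text{ true}}\rho_l/3\neq0.$$
The positive and negative parts of $\sigma$ have equal mass. After normalisation they are two populations with the same $\pi$ and different effects. □
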